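\documentclass[10pt,conference]{IEEEtran}
\usepackage{cite,amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{pf}[1][Proof]{\par\smallskip\noindent{\it #1:} }{\hfill$\blacksquare$\par\smallskip}
\def\q{\theta}
\def\Z{{\mathbb Z}}
\def\Ot{\widetilde{O}}

\begin{document}
\title{Convolution Hardness of\\ Alphabetic Coding under Siege}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A binary search that must finish before a memoryless deadline is best
carried out by an alphabetic tree maximizing $\sum_i w(i)\q^{l(i)}$,
where $\q\in(0,1)$. The corresponding problems for $\q\ge1$ are solved
in $O(n\log n)$ time by the Hu-Tucker algorithm. Baer, who posed the
problem for $\q<1$, found that this algorithm fails there. We show that
the difficulty lies in the problem itself. For every fixed rational
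$\q\in(0,1)$, the decision version of $(\max,+)$-convolution reduces in
linear time to finding an optimal tree, all inputs being polynomially
bounded integers. A near-linear algorithm for any one such $\q$ would
therefore compute $(\max,+)$-convolution in $\Ot(n^{3/2})$ time, far
faster than is known. For rational $\q\in(1/2,1)$ and the same class of
inputs, we also prove an equivalence: up to logarithmic factors, finding
the optimal values for all prefixes of the alphabet has the same
complexity as $(\max,+)$-convolution. The reduction for $\q>1/2$ uses a
five-symbol switch and a parity constraint. The one for $\q\le1/2$ uses
tilings by powers of the golden ratio.
\end{abstract}

\section{Introduction}

A besieged commander must learn one of $n$ messages by yes-or-no
questions, and each question may be the last for which there is time.
Baer~\cite{Baer06}, taking this story from R\'enyi, modeled the time
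available as memoryless. A message that needs $l$ questions then gets
through with probability $\q^l$ for some $\q<1$. If any question may be
asked, a variant of Huffman coding gives the best
strategy~\cite{HKT,Park,Humb}. If every question must compare the message
with a threshold, the strategies are alphabetic trees.

For expected length (the limit $\q\to1$), and for minimizing exponential
costs with $\q>1$, optimal alphabetic trees can be found in $O(n\log n)$
time~\cite{HuTu,HKT}. For $\q<1$, Baer~\cite{Baer06,Baer10} adapted the
cubic dynamic program of Gilbert and Moore~\cite{GiMo}. He gave small
inputs that defeat both Knuth's speedup~\cite{Knu} and the Hu-Tucker
algorithm, and then turned to approximation. Such examples leave open
whether another merging rule, or another method altogether, is as fast
for $\q<1$ as Hu-Tucker is for $\q\ge1$.

We give evidence that no method is. For each fixed rational $\q<1$, the
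problem contains the decision version of $(\max,+)$-convolution, the
operation underlying the standard knapsack algorithms. The first truly
subquadratic algorithm for convolution appeared only in 2026~\cite{AV},
with an exponent very close to $2$. A near-linear algorithm for the siege
problem would bring that exponent down to $3/2$. The resulting lower
bounds are conditional, but they apply to all algorithms.

Section~\ref{formal} fixes notation, and Section~\ref{related} states the
results. Sections~\ref{long} and~\ref{short} give the reductions for
$\q>1/2$ and $\q\le1/2$. Section~\ref{alg} gives a converse reduction for
$\q>1/2$, and Section~\ref{conc} discusses earlier work and what remains
open.

\section{Formalizing the Problem}
\label{formal}

An alphabetic tree is a full binary tree whose leaves are the items
$1,\ldots,n$ in order. Item $i$ has weight $w(i)>0$ and depth $l(i)$.
Write $(X\,Y)$ for the tree with subtrees $X$ and $Y$. The {\it value} of
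a leaf is its weight, and
$$W((X\,Y))=\q\,[W(X)+W(Y)].$$
The whole tree thus has value $\sum_i w(i)\q^{l(i)}$. The {\it siege
problem} is to find a tree of maximum value. Every subtree of such a tree
is optimal for its own items.

Let $W_{j,k}$ be the optimal value for items $j,\ldots,k$. The {\it row
problem} is to compute $W_{1,1},\ldots,W_{1,n}$, the first row of Baer's
table.

Throughout, $\q\in(0,1)$ is a fixed rational, and
$$t=1-\q,\qquad \kappa=t/\q.$$
Constants may depend on $\q$, and $\Ot$ hides logarithmic factors.
Inputs to all computational problems are integers of polynomial
magnitude, and time is measured on a word RAM. In the constructions we
describe fractional weights and scale them at the end.

\section{Related Problems and Main Results}
\label{related}

The {\it convolution} of sequences $a(0),\ldots,a(m)$ and
$b(0),\ldots,b(m)$ is the sequence $\max_{i+j=s}[a(i)+b(j)]$, indexed by
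$s$. Its {\it decision version} is also given $c(0),\ldots,c(m)$, and
asks whether $a(i)+b(j)\le c(i+j)$ whenever $i+j\le m$.

The {\it $r$-way sum} problem is given sequences
$a_j:\{0,\ldots,m\}\to\{0,\ldots,R\}$ for $1\le j\le r$, and a target
$0\le s\le rm$. It asks for indices that
$$\mbox{maximize }\sum_j a_j(i_j)\quad\mbox{subject to }\sum_j i_j=s.$$
Convolution is the two-way sum for all targets at once. The decision
version is answered by one three-way sum with $s=m$: take $a$, $b$ and
$k\mapsto-c(m-k)$, each shifted to be nonnegative.

\begin{theorem}
\label{hard}
For every fixed rational $\q\in(0,1)$, a three-way sum instance can be
transformed in $O(m)$ time into a siege instance with $O(m)$ positive
integer weights of magnitude $m^{O(1)}$. A solution of the former can be
read in $O(m)$ time from any optimal tree for the latter.
\end{theorem}

Cygan {\it et al.}~\cite[Theorem~7]{CMWW} prove that a $T(n)$-time
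algorithm for the decision version gives an $\Ot(nT(\sqrt n))$-time
algorithm for convolution. This yields the following.

\begin{corollary}
\label{cor}
Suppose that for one rational $\q\in(0,1)$ the siege problem can be
solved in $\Ot(n^\sigma)$ time, where $\sigma\ge1$. Then the decision
version of convolution can be solved in $\Ot(n^\sigma)$ time, and
convolution in $\Ot(n^{1+\sigma/2})$ time.
\end{corollary}

The range $\q>1/2$ is the one in which optimal codes are governed by
R\'enyi entropy~\cite{Baer06}. There we obtain an equivalence with no
loss in the exponent.

\begin{theorem}
\label{equiv}
Fix a rational $\q\in(1/2,1)$.

(a) Convolution of length $m$ reduces in $O(m)$ time to one instance of
the row problem with $O(m)$ items.

(b) If convolution can be computed in time $M(n)$, with $M(n)/n$
nondecreasing, then the row problem and the siege problem can be solved
in $O(M(n)\log^3n)$ time.
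\end{theorem}

Alman and Vassilevska Williams~\cite{AV} achieve $M(n)=O(n^{2-\delta})$
for a constant $\delta>0$. By part~(b), a quadratic lower bound is
therefore impossible for $\q>1/2$.

\section{Long Windows: $\q>1/2$}
\label{long}

We start from weights for which many trees tie, and encode the input in
a perturbation that breaks the ties.

A {\it major} item has base weight $1$, and a {\it minor} item has base
weight $\kappa$. No two minors are adjacent. Since $\q(1+\kappa)=1$,
attaching a minor to a subtree of value $1$ does not change its value.
Let the number of majors be $2^{D+1}-K$, where $0\le K\le2^D$.

The {\it skeleton} of a tree is obtained by deleting the minors and
contracting nodes with one child. A tree is {\it regular} if all leaves
of its skeleton have depth $D$ or $D+1$, and the sibling of each minor
contains exactly one major. In a regular tree, each skeleton leaf is
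expanded into a {\it cluster}, consisting of one major and at most two
minors.

\begin{lemma}
\label{regular}
Under the base weights, all regular trees have the same value. Every
other tree falls short of it by at least $g=t\q^D(2\q-1)/2$.
\end{lemma}

\begin{pf}
Put $f(l)=\q^l-t\q^D2^{D+1-l}$. By the Kraft equality, the value of a
skeleton is a constant plus the sum of $f$ over its leaf depths. Since
$$f(l+1)-f(l)=t\q^l\left[(2\q)^{D-l}-1\right],$$
$f$ is greatest at $D$ and $D+1$, and smaller by at least $g$ elsewhere.

For a subtree $X$ containing a major, let $S(X)$ be the value of its
skeleton. By induction, $S(X)\ge1$, and $S(X)\ge2\q$ if $X$ has at least
two majors. If the children of $X$ are a minor and $X'$, then
$$S(X)-W(X)=t\,[S(X)-1]+\q\,[S(X')-W(X')].$$
At other internal nodes, $S-W$ is $\q$ times the sum of $S-W$ over the
children. Hence a tree falls short of its skeleton by
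$$\sum_{X\text{ with a minor child}}t\,\q^{\mathrm{depth}(X)}[S(X)-1].$$
All terms are nonnegative, and they vanish for regular trees.

It remains to treat a tree whose skeleton has the right depths, but in
which some $X$ in the sum has at least two majors. A highest such $X$ has
the depth of an internal skeleton node, which is at most $D$. Its term is
at least $2g$.
\end{pf}

In a regular tree, call a major {\it high} if its cluster is rooted at
depth $D$, and {\it low} otherwise. Number the majors from left to right.

\begin{lemma}
\label{parity}
A set of majors is the set of high majors of a regular tree if and only
if it has $K$ elements, whose numbers are alternately odd and even,
beginning with odd. Given this set, the minors may be attached to
adjacent majors in any way.
\end{lemma}

\begin{pf}
The Kraft equality forces $K$ high majors. The low ones form sibling
pairs in the skeleton, so each maximal run of them has even length. This
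is the parity condition. Conversely, pairing the low majors leaves $2^D$
nodes, over which we place a complete tree.
\end{pf}

Now add $\epsilon u(i)$ to each base weight, where
$\epsilon\sum_i|u(i)|<g/2$. The weights stay positive. By
Lemma~\ref{regular}, the optimal trees are the regular trees of greatest
{\it score} $\sum_i u(i)\q^{l(i)-D}$.

A {\it switch} consists of five consecutive items $G,A,H,B,J$, of which
$A$ and $B$ are minors. Their perturbations are
$$u=\left(-1,\;-\frac{2+\q+\q^2}{\q^2},\;1,\;\kappa,\;-t\right).$$
The switch is {\it off} if $G$, $H$ and $J$ are low. It is {\it on} if
$G$ is low and $H$ and $J$ are high.

\begin{lemma}
\label{switch}
With its minors attached in the best way, a switch scores $-3\q-\q^2$
whether it is on or off. In every other state it scores at least $t^3$
less.
\end{lemma}

\begin{pf}
The possible clusters have the following scores when high, and $\q$ times
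these when low:
$$
\begin{array}{ll@{\qquad}ll}
G&-1&(G\,A)&-1-2\q-2/\q\\
H&1&(A\,H)&-1-2/\q\\
(H\,B)&1&(A\,(H\,B))&-1-2/\q\\
J&-t&((A\,H)\,B)&-1-2\q\\
(B\,J)&t^2&&
\end{array}
$$
Making $G$ high loses at least $t$, so suppose that $G$ is low. Let $x=1$
if $H$ is high and $x=\q$ if it is low, and define $y$ likewise for $J$.
The groupings $(G\,A),H,(B\,J)$ and $G,((A\,H)\,B),J$ score
\begin{align*}
S_1&=-2-\q-2\q^2+x+t^2y,\\
S_2&=-\q-(1+2\q)x-ty.
\end{align*}
The other three groupings are worse. Indeed, $(G\,A),(H\,B),J$ scores
$S_1-(t+t^2)y$; $G,(A\,H),(B\,J)$ scores at most $S_1-2\q t$; and
$G,(A\,(H\,B)),J$ scores less than $S_2$.

Now $S_1$ is greatest at $x=y=1$, and $S_2$ at $x=y=\q$. Both maxima
equal $-3\q-\q^2$. In either expression, any other choice of $(x,y)$
loses at least $t^3$.
\end{pf}

At $\q=0.6$, for example, on and off both score $-2.16$, while raising
only $H$ or only $J$ scores $-2.224$ or $-2.32$. The number of high
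majors can thus change freely by two, but not by one, so a chain of
switches preserves parity.

\begin{pf}[Proof of Theorem~\ref{hard} for $\q>1/2$, and of
Theorem~\ref{equiv}(a)]
Take an $r$-way sum instance with $r\in\{2,3\}$. Segment $j$ consists of
$m+1$ majors called {\it selectors}, indexed $0,\ldots,m$, with a switch
between each two consecutive selectors. Concatenating the segments gives
$N_0=r(4m+1)$ majors. Let $D$ be least with $2^D\ge N_0$, and let
$K=2s+r\le N_0$. Append {\it padding} majors with $u=-1$ until there are
$2^{D+1}-K$ majors.

Put $L=rR+1$ and $V=rm+1$. Selector $i$ of segment $j$ gets
$u=\eta z_j(i)$, where
$$z_j(i)=a_j(i)+L(V-i)>0,\qquad \eta\sum_{j,i}z_j(i)<t^2.$$
It earns a bonus of $t\eta z_j(i)$ for being high. Call a regular tree
{\it clean} if every switch has its maximum score and all padding is low.
The bonuses total less than $t^3$. Hence every optimal tree is clean,
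provided that a clean tree exists.

In segment $j$, the selectors and the items $H$ have numbers of the
parity of $j$, and the items $J$ have the opposite parity. Suppose that
$\sum_j i_j=s$. In each segment $j$, turn on exactly the first $i_j$
switches, and make only selector $i_j$ high. This gives $2s+r$ high
majors of alternating parity, so Lemma~\ref{parity} supplies a clean
tree. The sum of $z$ over its high selectors is
\begin{equation}
\label{bonus}
L(rV-s)+\sum_j a_j(i_j).
\end{equation}

Conversely, take any clean tree. A high selector must be the last high
major of its segment. Otherwise, by parity, the next high major would be
a $J$, although the $H$ of that switch is also high and comes first. Thus
a segment has at most one high selector. If this is selector $i$, at most
$i$ switches of the segment are on.

If fewer than $r$ selectors are high, their sum of $z$ is at most
$(r-1)(LV+R)$, which is less than (\ref{bonus}). If $r$ are high, then
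exactly $s$ switches are on, so their indices total at least $s$. A total
above $s$ gives at most $L(rV-s-1)+rR$, again less than (\ref{bonus}).
The high selectors of any optimal tree therefore solve the $r$-way sum.

There are $O(m)$ items, and $g=\Omega(1/m)$. We can take $\eta$ and
$\epsilon$ to be reciprocals of polynomially bounded integers. Clearing
denominators proves Theorem~\ref{hard} for $\q>1/2$.

Now let $r=2$, and choose $\epsilon$ for $s=0$. The instance for target
$s$ is the instance for target $0$ with its last $2s$ items removed. Its
optimal value is an explicit quantity plus
$$\epsilon\q^Dt\eta\max_{i+j=s}[a_1(i)+a_2(j)].$$
The first row therefore gives the entire convolution.
\end{pf}

\section{Short Windows: $\q\le1/2$}
\label{short}

Lemma~\ref{regular} fails for $\q\le1/2$, where equal weights no longer
force a balanced tree. We force a different kind of balance, based on the
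golden ratio $\phi=(1+\sqrt5)/2$. Algebraic conjugation will take the
place of parity.

\subsection{Golden trees}

A {\it tile of height $h\in\Z$} is an interval $[x,x+\phi^h]$ with
$x\in\Z[\phi]$. In a {\it golden tree} every node is a tile, and each
internal node of height $h$ is split into tiles of heights $h-1$ and
$h-2$, in either order.

Consider siege instances in which {\it gaps} and {\it keys} alternate,
beginning and ending with a gap. Keys have weight $1$, and gaps have
weights in $(0,1)$.

\begin{lemma}
\label{keys}
In an optimal tree for such an instance, every nonleaf subtree that
begins and ends with a gap has the form $((X\,k)\,Y)$ or $(X\,(k\,Y))$,
where $k$ is a key.
\end{lemma}

\begin{pf}
Since $\q\le1/2$, every subtree other than a single key has value less
than $1$. By symmetry, it suffices to show that if a subtree begins with
a gap and ends with a key $k$, then $k$ is a child of its root.

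Otherwise, the subtree has a node $(P\,(Q\,k))$ on its rightmost path.
Replacing this by $((P\,Q)\,k)$ gains $\q t[1-W(P)]$, so $P$ must be a
key $k'$. The node is then not the root of the subtree, and its parent is
$(P'\,(k'\,(Q\,k)))$, where $P'$ ends with a gap. Replacing the parent by
$((P'\,(k'\,Q))\,k)$ gains $\q t[1-W(P')]>0$, a contradiction.
\end{pf}

For any fixed $E$, an optimal tree thus corresponds to a golden tree with
root $[0,\phi^E]$, in which gap $i$ is a leaf of height $h_i=E-l(i)$.
Conversely, every golden tree with the right number of leaves comes from
a tree of the form in Lemma~\ref{keys}.

\begin{lemma}
\label{program}
Suppose that each of $n$ leaves is permitted either one height or two
consecutive heights, all from a fixed finite range. A leaf with two
heights earns an integer reward $b_i$, of polynomial magnitude, when it
takes the greater one. Let $E=O(\log n)$, and suppose that some golden
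tree with root $[0,\phi^E]$ has permitted leaf heights. Then in $O(n)$
time we can construct a siege instance with $2n-1$ items, each of whose
optimal trees gives such a golden tree of maximum total reward.
\end{lemma}

\begin{pf}
Let $v=\q^2/(1-\q-\q^2)\le1$ and $\rho=\q\phi<1$. Put $\mu_i=h$ if the
permitted heights are $h-1$ and $h$, and $\mu_i=h+1/2$ if only $h$ is
permitted. Give gap $i$ weight $v-\delta\rho^{\mu_i}$, where $\delta>0$
is a small constant.

Since $v=\q v+\q^2(1+v)$, a tree of the form in Lemma~\ref{keys} has
value $v-\delta\q^E\sum_i\rho^{\mu_i}\q^{-h_i}$. Since
$\sum_i\phi^{h_i}=\phi^E$, this is a constant minus
$\delta\q^E\sum_i f_i(h_i)$, where
\begin{align*}
f_i(h)&=\rho^{\mu_i}\q^{-h}-t\phi^{h+2},\\
f_i(h)-f_i(h-1)&=t\phi^h(\rho^{\mu_i-h}-1).
\end{align*}
So $f_i$ is least exactly at the permitted heights, and is larger by
$\Omega(1)$ elsewhere. All golden trees with permitted heights tie, and
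the others lose $\Omega(\q^E)$, an inverse polynomial.

Add $\epsilon b_i\q^{\mu_i}/t$ to the weight of each gap with two
heights. Among the permitted trees, this adds a constant plus
$\epsilon\q^E$ times the total reward. For a small enough inverse
polynomial $\epsilon$, the other trees still lose $\Omega(\q^E)$.

Finally, round the gap weights to a common polynomial denominator, with
error less than $\epsilon\q^E/(4n)$ each. This preserves both
comparisons. Lemma~\ref{keys} applies to the final weights, since the
gaps remain lighter than the keys.
\end{pf}

\subsection{Shadows}

For $x=a+b\phi\in\Z[\phi]$, let $x^*=a-b/\phi$ be its conjugate. The map
$x\mapsto x^*$ is a ring automorphism. For a bounded interval $\Omega$,
put
$$\Lambda(\Omega)=\{x\in\Z[\phi]:x^*\in\Omega\}.$$
If $|\Omega|>0$, the distances between consecutive points of
$\Lambda(\Omega)$ lie between two positive constants depending only on
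$|\Omega|$. The lower bound holds because $xx^*$ is a nonzero integer for
$x\ne0$. The upper bound holds because $x=x^*+b\sqrt5$, and the multiples
of $1/\phi$ return to any interval modulo $1$ at bounded gaps.

The {\it shadow} of a tile $[x,y]$ of height $h$ is the open interval
with center $(x^*+y^*)/2$ and length $\phi^{3-h}$. It contains $x^*$ and
$y^*$.

\begin{lemma}
\label{shadow}
(a) In a golden tree with root $[0,\phi^E]$, every shadow contains $0$.

(b) No point of $\Z[\phi]$ in the interior of a tile has its conjugate
in the shadow of that tile.

(c) If $[x,y]$ is a tile and $x^*,y^*\in\Omega$, then $\Lambda(\Omega)$
cuts $[x,y]$ into the leaves of a golden tree.
\end{lemma}

\begin{pf}
The map $z\mapsto x+\phi^hz$ preserves $\Z[\phi]$, and its conjugate maps
shadows to shadows. It is therefore enough to examine the tile $[0,1]$,
whose shadow is $(-\phi,\phi^2)$.

The children $[0,\phi^{-1}]$ and $[0,\phi^{-2}]$ have shadows
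$(-\phi^3,\phi^2)$ and $(-\phi^3,\phi^4)$. The other two possible
children are their reflections. So a child's shadow contains its
parent's, which proves (a).

If $z=a+b\phi\in(0,1)$, then $b\ne0$ and $z^*=z-b\sqrt5$. The cases
$b=\pm1$ are the two splitting points $\phi^{-1}$ and $\phi^{-2}$, whose
conjugates are $-\phi$ and $\phi^2$. Larger $|b|$ gives conjugates still
farther out. This proves (b).

It also shows that if $\Lambda(\Omega)$ has a point in the interior of
the tile, then it contains one of the two splitting points. Splitting
there and using induction on the number of interior points proves (c).
\end{pf}

Lengthening earlier leaves by a total of $\tau$ translates a leaf by
$\tau$, and its shadow by $\tau^*$. By (a), a leaf of fixed height
therefore tests whether $\tau^*$ lies in an interval. We now use such
tests to encode a three-way sum.

\subsection{The construction}

Set $\gamma=1/20$ and $\eta=\gamma/100$. Let the integer $\ell$ bound the
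distance between consecutive points of $\Lambda(\Omega)$ whenever
$|\Omega|=2\eta$, and put $S=9\ell$. Choose $z_0,\ldots,z_m$ and $Z$ in
$\Lambda([-\eta,\eta])$ such that
$$|z_i-(i+1)S|\le\ell,\qquad |Z-(s+4)S|\le\ell.$$

An {\it exit} is a positive point of $\Lambda([-\gamma,\gamma])$. There
will be four segments, each of which chooses an exit. In segment $j\le3$,
the {\it approved} exits are the $z_i$, with payoffs $a_j(i)$. In
segment~$4$, they are all $z$ with $|z^*|\le4\eta$ and $|z-S|\le4\ell$,
with payoff $0$. Every unapproved exit has payoff
$-1-\sum_{j,i}a_j(i)$. Since $S>8\ell$,
\begin{equation}
\label{target}
Z-z_i-z_j-z_k\mbox{ is approved in segment 4}
\end{equation}
if and only if $i+j+k=s$.

Define $x_0=0$ and
$$x_{k+1}=\begin{cases}x_k+\phi^{-1}&\mbox{if }x_k^*\ge0,\\
x_k+\phi^{-2}&\mbox{if }x_k^*<0.\end{cases}$$
The conjugate moves by $-\phi$ or $\phi^2$, and stays in
$[-\phi,\phi^2)$. The shadow of $[x_k,x_{k+1}]$ contains this whole
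interval. By Lemma~\ref{shadow}(b), the walk therefore visits every exit
$z$. It arrives from $z-\phi^{-1}$, since $z^*-\phi^2<-\phi$, and two
moves after $z$ it is at $z+1$. These triples of moves are disjoint for
distinct exits.

We describe a {\it layout}, in which every leaf has its smaller height. A
leaf is {\it raised} when it takes its greater height. The layout has
three kinds of {\it groups} of leaves, each with a prescribed conjugate
position.

{\it Step from $x_k$ to $x_{k+1}$.} This is one leaf. Its heights are
$\{0,1\}$ if the move is $\phi^{-1}$, and $\{-1,0\}$ if it is
$\phi^{-2}$, so raising it adds $x_{k+1}-x_k$. The prescribed center of
its shadow is $-(x_k^*+x_{k+1}^*)/2$.

{\it Gate at an exit $z$.} This consists of five consecutive leaves, with
heights
$$-1,\quad0,\quad0,\quad\{0,1\},\quad\{1,2\}.$$
Raising the fourth adds $\phi^{-1}$, and raising the fifth adds $1$. The
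fourth has the payoff of $z$ as its reward, and the fifth has the
negative of that payoff. The prescribed conjugate of the gate's left
endpoint is $\phi-5/2$.

{\it Test for $[\alpha,\beta]$}, where $\beta-\alpha\le\phi^2$. This uses
two leaves of height $0$, each forming its own group. The first has
prescribed shadow with left end $-\beta-\gamma/2$. The second has
prescribed shadow with right end $-\alpha+\gamma/2$. After a shift by
$e\in[\alpha,\beta]$, both shadows contain $(-\gamma/2,\gamma/2)$. After
a shift at distance at least $\gamma$ from $[\alpha,\beta]$, one of them
is at distance at least $\gamma/2$ from $0$.

Each segment follows the walk from $0$. It uses a gate for the three
moves associated with an exit, and a step, with reward $0$, for every
other move. After a step or gate that arrives at $x$, it has a test for
the interval between $0$ and $x^*$. Once such an arrival point exceeds
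$(m+2)S$, the segment ends with a further test for $[0,0]$. The first
step of each segment is laid out like the others, but only its greater
height is permitted.

Place the groups of the four segments from left to right on the positive
axis. Put each at a distance in $(\ell,3\ell]$ from its predecessor, with
conjugate position within $\eta$ of the prescribed one. Take $E$ least
such that $\phi^{-E}\le\eta$ and $\phi^E-Z$ lies beyond the last group.

Cut the rest of $[0,\phi^E-Z]$ at the points of $\Lambda([-10,10])$, a
set that includes $0$, $\phi^E-Z$ and the endpoints of all groups. By
Lemma~\ref{shadow}(c), the resulting {\it filler} intervals are tiles.
Each becomes a leaf with one permitted height. There are $O(m)$ leaves,
their heights lie in a fixed range, and $E=O(\log m)$. The layout can be
computed in $O(m)$ time by exact arithmetic in $\Z[\phi]$.

Call a choice of heights {\it intended} if each segment raises all its
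steps and gate leaves up to the fourth leaf of one approved gate, and
none thereafter. The segment is then lengthened by exactly that gate's
exit, and earns its payoff.

During an intended segment, the added length is either the current point
$x$ of the walk or the exit already taken. We call the segment {\it
running} in the first case and {\it stopped} in the second. Its {\it
nominal shift} is $x^*$ or $0$, respectively. The conjugates of four
approved exits total at most $7\eta$ in absolute value. So, as long as
the earlier choices are intended, each shadow is within $8\eta$ of the
position given by its prescription and the nominal shift.

\begin{lemma}
\label{sound}
A golden tree with root $[0,\phi^E]$, permitted leaf heights and
nonnegative reward makes an intended choice, whose exits sum to $Z$.
\end{lemma}

\begin{pf}
A gate cannot have heights $-1,0,0,0,2$. Its fourth leaf would need a
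sibling of height $1$ or $-1$. A right sibling cannot contain the leaf of
height $2$. A left sibling would have height $1$, with the third leaf as
its right child. Its left child, of height $-1$, would then contain the
second leaf, which is impossible.

Thus a gate raises neither leaf, both leaves, or only the fourth. It
earns its payoff in the last case and $0$ otherwise. As the total reward
is nonnegative, the last case occurs only at approved gates.

We now proceed from left to right, using Lemma~\ref{shadow}(a) and
$8\eta<\gamma/2$. Consider a step from $x$ to $x'$, other than a first
step. Write $d=x^*$ and $d'=x'^*$. Then $|d|>\gamma$, and $d'-d$ has sign
opposite to that of $d$ and magnitude at least $\phi$. A running segment
that does not raise this leaf has shift $d$. A stopped segment that
raises it has shift $d'-d$. Both are more than $\gamma$ from the interval
between $0$ and $d'$, so the next test excludes them.

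After a gate at $z$, the tested interval is $[0,1+z^*]$. A running
segment that raises neither leaf has shift $\phi+z^*$. A stopped segment
that raises one or both has shift $-\phi$ or $1-\phi$. These are also
excluded.

The last arrival point of a segment is not an exit, so the final test
excludes a segment that is still running. The choice is therefore
intended. Its leaves have total length $\phi^E$, so its exits sum to $Z$.
\end{pf}

\begin{lemma}
\label{complete}
Every intended choice whose exits sum to $Z$ is realized by a golden tree
with root $[0,\phi^E]$.
\end{lemma}

\begin{pf}
The leaves, laid end to end, partition $[0,\phi^E]$. In each gate with
heights $-1,0,0,0,1$, first combine the leaves as $((-1\;0)\;0)$ and
$(0\;1)$, giving two tiles of height $2$. We claim that every tile of
every group now has the following property:

$(\ast)$ Its shadow contains $[-\eta,\eta]$ and the conjugates of all
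tile endpoints to its right in the same group.

For tests this follows from the margin $\gamma/2$. A raised step has its
shadow nominally centered at $0$. An unraised step has nominal center of
magnitude less than $1.81$, and radius at least $\phi^3/2>2.11$.

For gates, take $z^*=0$ and round to two decimals. In a stopped segment,
the conjugate endpoints from left to right are $-0.88,-0.5,-0.12$. The
two shadows are $(-1.5,0.12)$ and $(-1.12,0.5)$. In a running segment,
the conjugate endpoints are
$$0.74,\;-0.88,\;0.12,\;1.12,\;0.5,\;e,$$
where $e=0.88$ if the fifth leaf is raised and $e=-0.12$ if not. The
first four shadows are
$$(-3.5,3.35),\;(-2.5,1.74),\;(-1.5,2.74),\;(-0.5,2.12),$$
and the fifth is $(-0.12,1.5)$ or $(-1.12,1.5)$. Each shadow contains
$[-0.1,0.1]$ and the required endpoints. The true positions differ from
these by a common translation of at most $\gamma+8\eta$. This proves
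$(\ast)$.

We build the tree by repeated use of Lemma~\ref{shadow}(c). First cut
$[0,\phi^E]$ at $\Lambda([-\eta,\eta])$. Each resulting cell has length
at most $\ell$, and so overlaps at most one group. By $(\ast)$ and
Lemma~\ref{shadow}(b), no cut lies inside a tile of a group.

Next, work within the cells that overlap one group, starting with
$\Omega=[-\eta,\eta]$. Take the group's tiles from right to left. For
each one, enlarge the interval $\Omega$ just enough to contain its
conjugate endpoints. Then cut at $\Lambda(\Omega)$ all cells other than
the tiles already taken. By $(\ast)$, no cut falls inside the current
tile or a tile still to be taken. The current tile therefore becomes a
cell.

After all groups have been treated, the remaining cells lie in stretches
of filler. All cuts so far have conjugates in $[-5,5]$, because the tiles
of groups have height at least $-1$ and shadows containing $0$. A stretch
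of filler has been translated by some $\tau$ with $|\tau^*|<3$. Its leaf
endpoints are exactly its points in $\Lambda([-10,10]+\tau^*)$. This last
interval contains $[-5,5]$, so one more use of Lemma~\ref{shadow}(c)
produces the filler leaves.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{hard} for $\q\le1/2$]
By (\ref{target}) and Lemma~\ref{complete}, every triple with $i+j+k=s$
gives a permitted golden tree with reward $a_1(i)+a_2(j)+a_3(k)\ge0$. By
(\ref{target}) and Lemma~\ref{sound}, every permitted golden tree with
nonnegative reward arises from such a triple. Apply Lemma~\ref{program}.
The best triple is read from the depths of the gate leaves.
\end{pf}

\section{A Matching Algorithm}
\label{alg}

We now prove Theorem~\ref{equiv}(b), so let $\q>1/2$. The algorithm rests
on the fact that an item cannot be much deeper than a run of lighter
items next to it.

\begin{lemma}
\label{local}
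There is an integer $c=c(\q)$ with the following property. In an optimal
tree, if all items between $a$ and $j$ inclusive have weight at most
$2w(a)$, then $l(a)<l(j)+c$. Moreover, for polynomially bounded integer
weights, every optimal tree has depth at most $\Delta=O(\log n)$.
\end{lemma}

\begin{pf}
In an optimal tree, an internal node has value at most that of its uncle.
To see this, consider $(P\,(Q\,R))$. Comparison with $((P\,Q)\,R)$ gives
$W(R)\le W(P)$. If $Q=(Q_1\,Q_2)$, comparison with $((P\,Q_1)\,(Q_2\,R))$
gives $W(Q)\le W(P)$.

Suppose that $X$ is $e$ levels below $Y$. Every ancestor of $X$ has value
at least $\q^2W(X)$, since it could be rebuilt with $X$ at depth at most
$2$. Of the $e$ subtrees hanging off the path from $Y$ to $X$, at least
$e-2$ are uncles of such ancestors. Rebuilding $Y$ as a balanced tree on
these $e$ subtrees and $X$ gives
$$W(Y)\ge(e-2)\,\q^{2+\lceil\log_2(e+1)\rceil}\,W(X).$$
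The factor tends to infinity, since $\q>1/2$. Choose $c\ge3$ so that it
exceeds $2$ for all $e\ge c-2$. Values then double every $c$ levels,
which proves the depth bound.

Suppose that the first assertion fails. Take the violating $j$ nearest to
$a$, say with $j>a$, and put $d=l(j)$. The leaves $a,\ldots,j-1$ are all
deeper than $d$. Let $Y_1,\ldots,Y_{2k}$ be the children of their
ancestors at depth $d$. Replace those ancestors and $j$ by
$$Y_1,\;(Y_2\,Y_3),\;\ldots,\;(Y_{2k}\,j).$$
This changes the value by $t\q^d[W(Y_1)-w(j)]$, so
$W(Y_1)\le w(j)\le2w(a)$.

Now $Y_1$ is either the ancestor of $a$ at depth $d+1$, or the uncle of
its ancestor at depth $d+2$. In both cases some ancestor at least $c-2$
levels above $a$ has value at most $2w(a)$, a contradiction.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{equiv}(b)]
Split the items recursively. In an interval $I$, consider the items with
the greatest $\lfloor\log_2w(i)\rfloor$, and let the pivot $p$ be their
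median by position. Write $I=I'\,p\,I''$, and continue in $I'$ and $I''$.
The recursion has depth $O(\log^2n)$. Every weight in $I$ is less than
twice that of $p$. It is also less than twice that of either item
adjacent to $I$, since those are earlier pivots.

Identify a tree with a partition of $[0,1]$ into dyadic intervals, item
$i$ receiving length $2^{-l(i)}$. Table coordinates $x,y,z$ lie on the
grid $2^{-c}\Z$. Entries off the grid or outside their stated range are
$-\infty$.

{\it Values of intervals.} Set $F_\emptyset(x,x)=0$. For $0<y-x\le|I|$,
let $F_I(x,y)$ be the greater of $\q F_I(2x,2y)$ and
\begin{equation}
\label{inside}
\max_{e,z}\left[F_{I'}(x,z)+\q^ew(p)+F_{I''}(z+2^{-e},y)\right],
\end{equation}
where $0\le e<c$ and $z\in2^{-e}\Z$. The table is invariant under integer
translation of $(x,y)$, so only $O(|I|)$ entries need be stored. Every
finite entry is the value of a dyadic partition of $[x,y]$ among the
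items of $I$.

Fix an optimal tree for any prefix containing $I$. Suppose that $I$
occupies $[X,Y]$ and has least depth $d_I$. We claim that
\begin{equation}
\label{claim}
F_I(2^dX,2^dY)\ge\sum_{i\in I}w(i)\q^{l(i)-d}
\end{equation}
for every $0\le d\le d_I$ for which both coordinates are on the grid.

For $d=d_I$, the coordinates are on the grid by Lemma~\ref{local},
applied to the items adjacent to $I$. They differ by at most $|I|$. The
same lemma gives $e=l(p)-d_I<c$, so (\ref{claim}) follows from
(\ref{inside}) by induction. Smaller $d$ follow from the term
$\q F_I(2x,2y)$. In particular, $F_{[1,n]}(0,1)=W_{1,n}$, and retracing
the maxima gives an optimal tree.

{\it Values of prefixes.} For $0\le d\le\Delta$ and $2^d-|I|\le x\le2^d$,
we keep entries $P_I(d,x)$ and $Q_I(d,x)$. When finite, they are values
of dyadic partitions of $[0,2^{-d}x]$. The first uses the items before
$I$, and the second the items $1,\ldots,p$.

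At the root of the recursion, the only finite entries of $P_I$ are
$P_I(d,0)=0$. Let $Q_I(d,y)$ be the greater of $Q_I(d-1,y/2)$ and
\begin{equation}
\label{outside}
\max_{e,x}\left[P_I(d,x)+\q^dF_{I'}(x,y-2^{-e})+\q^{d+e}w(p)\right],
\end{equation}
where $0\le e<c$ and $y\in2^{-e}\Z$. Let $P_{I'}$ and $P_{I''}$ be the
restrictions of $P_I$ and $Q_I$, respectively.

Fix an optimal tree for $[1,k]$. For a recursion interval $I$ containing
$k$, let $X$ be its left endpoint in that tree, and let $d$ be the least
depth in $I\cap[1,k]$. Then $(d,2^dX)$ is in range, since at most $|I|$
items cover $[X,1]$. We claim that $P_I(d,2^dX)$ is at least the value
that this tree gives the items before $I$.

This holds at the root, and passes unchanged to $I'$ if $k<p$. If
$k\ge p$, then Lemma~\ref{local}, (\ref{claim}) and (\ref{outside}) give
the corresponding bound for $Q_I$ at the right endpoint of $p$. If $k>p$,
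the term $Q_I(d-1,y/2)$ carries this bound to the least depth in
$I''\cap[1,k]$, completing the induction. Taking $k=p$ gives
$$W_{1,p}=\max_d Q_I(d,2^d).$$
Every item is a pivot, so this determines the whole row.

{\it Running time.} In (\ref{inside}), fix $x\in[0,1)$, $e$, and the
fractional parts of $y$ and $z$. The first term then depends only on
$\lfloor z\rfloor$, and the last only on
$\lfloor y\rfloor-\lfloor z\rfloor$. Thus $O(1)$ convolutions of length
$O(|I|)$ evaluate (\ref{inside}), with $-\infty$ represented by a large
negative number. The terms $\q F_I(2x,2y)$ are then included in order of
decreasing $y-x$. Likewise, (\ref{outside}) takes $O(1)$ convolutions for
each $d$. One level of the recursion costs $O(M(n)\log n)$, and the total
is $O(M(n)\log^3n)$.

To keep the numbers small, multiply the weights by the $\Delta$th power
of the denominator of $\q$, and round down after every multiplication by
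a power of $\q$. Each entry remains at most the value of its partition.
The lower bounds proved above are integers, so they survive the rounding.
All numbers have polynomial magnitude.
\end{pf}

\section{Related Work, Extensions, and Conclusion}
\label{conc}

The closest earlier results are Baer's cubic algorithm and
counterexamples~\cite{Baer06,Baer10}; see~\cite{BDV} for a recent survey
of alphabetic codes. Fujiwara and Jacobs~\cite{FJ} allow each leaf its
own arbitrary cost function. They obtain an $O(n^4)$ alphabetic algorithm
and prove NP-hardness when the order is free. Theorem~\ref{hard} needs
only the single function $\q^l$. Convolution was developed as a basis for
reductions in~\cite{CMWW,KPS}.

Several of our tools are borrowed. Trees whose two branch costs may be
assigned in either order appear in~\cite{BaerCB}. Our golden trees are
the derivation trees of the random Fibonacci substitution of Godr\`eche
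and Luck~\cite{GL}. The sets $\Lambda(\Omega)$, and the use of conjugates
to bound the positions of tiles, come from the theory of cut-and-project
sets~\cite{BG}. The regrouping in Lemma~\ref{local} is the kind of
exchange used to analyze the Hu-Tucker algorithm~\cite{HuTu,HKT}, and
Klawe and Mumey~\cite{KM} group weights within a factor of two for the
linear problem.

Theorem~\ref{hard} also applies to the siege version of Knuth's search
trees, which contains the alphabetic problem as the case in which
equality outcomes have probability zero. Two questions remain. If
convolution has exponent $\lambda$, then for $\q>1/2$ the row problem has
exponent exactly $\lambda$, but we place the exponent of finding one tree
only between $2\lambda-2$ and $\lambda$. For $\q\le1/2$ we have no
matching algorithm, and the problem may be harder still.

In conclusion, unless convolution can be computed in $\Ot(n^{3/2})$ time,
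near-linear construction of optimal alphabetic codes, available for every
$\q\ge1$, is possible for no rational $\q\in(0,1)$.

\begin{thebibliography}{99}

\bibitem{Baer06} M.~B. Baer, ``R\'enyi to R\'enyi --- source coding under
siege,'' in {\it Proc. IEEE ISIT}, 2006; arXiv:cs/0602067.

\bibitem{HKT} T.~C. Hu, D.~J. Kleitman, and J.~K. Tamaki, ``Binary trees
optimum under various criteria,'' {\it SIAM J. Appl. Math.}, vol.~37,
pp.~246--256, 1979.

\bibitem{Park} D.~S. Parker, Jr., ``Conditions for optimality of the
Huffman algorithm,'' {\it SIAM J. Comput.}, vol.~9, pp.~470--489, 1980.

\bibitem{Humb} P.~A. Humblet, ``Generalization of Huffman coding to
minimize the probability of buffer overflow,'' {\it IEEE Trans. Inf.
Theory}, vol.~27, pp.~230--232, 1981.

\bibitem{HuTu} T.~C. Hu and A.~C. Tucker, ``Optimal computer search trees
and variable-length alphabetical codes,'' {\it SIAM J. Appl. Math.},
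vol.~21, pp.~514--532, 1971.

\bibitem{Baer10} M.~B. Baer, ``Alphabetic coding with exponential
costs,'' {\it Inf. Process. Lett.}, vol.~110, 2010; arXiv:cs/0605099.

\bibitem{GiMo} E.~N. Gilbert and E.~F. Moore, ``Variable-length binary
encodings,'' {\it Bell Syst. Tech. J.}, vol.~38, pp.~933--967, 1959.

\bibitem{Knu} D.~E. Knuth, ``Optimum binary search trees,'' {\it Acta
Informatica}, vol.~1, pp.~14--25, 1971.

\bibitem{AV} J.~Alman and V.~Vassilevska Williams, ``Truly subquadratic
3SUM and truly subcubic APSP via triangles in sparse lopsided graphs,''
arXiv:2610.06783, 2026.

\bibitem{CMWW} M.~Cygan, M.~Mucha, K.~W\c{e}grzycki, and
M.~W{\l}odarczyk, ``On problems equivalent to $(\min,+)$-convolution,''
{\it ACM Trans. Algorithms}, vol.~15, 2019. Theorem numbering follows
arXiv:1702.07669.

\bibitem{BDV} R.~Bruno, R.~De~Prisco, and U.~Vaccaro, ``Old and new
results on alphabetic codes,'' arXiv:2504.05959, 2025.

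\bibitem{FJ} H.~Fujiwara and T.~Jacobs, ``On the Huffman and alphabetic
tree problem with general cost functions,'' {\it Algorithmica}, vol.~69,
2014.

\bibitem{KPS} M.~K\"unnemann, R.~Paturi, and S.~Schneider, ``On the
fine-grained complexity of one-dimensional dynamic programming,'' in
{\it Proc. ICALP}, 2017.

\bibitem{BaerCB} M.~B. Baer, ``On conditional branches in optimal search
trees,'' arXiv:cs/0604016, 2006.

\bibitem{GL} C.~Godr\`eche and J.~M. Luck, ``Quasiperiodicity and
randomness in tilings of the plane,'' {\it J. Stat. Phys.}, vol.~55,
pp.~1--28, 1989.

\bibitem{BG} M.~Baake and U.~Grimm, {\it Aperiodic Order, Volume 1: A
Mathematical Invitation}. Cambridge University Press, 2013.

\bibitem{KM} M.~Klawe and B.~Mumey, ``Upper and lower bounds on
constructing alphabetic binary trees,'' {\it SIAM J. Discrete Math.},
vol.~8, pp.~638--651, 1995.

\end{thebibliography}
\end{document}
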